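# Piecewise Linear Travel Times on Airway Networks: Interpolation Is Nearly Optimal in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the fastest routes of an airway network survive when its wind-dependent travel time functions are replaced by piecewise linear ones. For flights of bounded duration, interpolation with $K$ pieces per arc and forecast interval loses a fraction $O(K^{-2})$ of the flight time. A replacement need not approximate the true travel times, however. It only has to rank routes correctly.

We show that this freedom gains at most a polylogarithmic factor in the worst case. The result covers all continuous FIFO replacements on the same graph whose values stay below a fixed multiple of the flight duration, with ties counted against the replacement. For every $K$ we construct a network with $O(\log K)$ arcs, one forecast interval, and weak tailwinds prescribed arc by arc, on which every such replacement loses $\Omega(K^{-2}\log^{-7}K)$ on some query. In particular, such a replacement can need $2^{\Omega(m)}$ pieces to route correctly on $m$ arcs, although each queried pair has only two routes and the same one is faster throughout the departure window.

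**Keywords and phrases** flight planning, time-dependent shortest path problem, piecewise linear approximation, shortest-path-preserving reweighting, lower bounds

## 1 Introduction

In the *Horizontal Flight Planning Problem*, one seeks a fastest route through an airway network under a wind forecast. Blanco et al. [3] distinguish two time-dependent versions. TDSPP-E uses the exact, nonlinear travel time functions (TTFs). TDSPP-PWL uses piecewise linear ones, as required by tools such as Time-dependent Contraction Hierarchies [1].

In their experiments, the second version is solved over twenty times faster, but it sometimes returns a route whose error exceeds 0.5%. Refining the time step from three hours to one only lowers the share of these routes from 1.75% to 1.26%. They propose combining the advantages of the two versions as a research direction.

The most direct attempt is to keep the fast solver and choose better piecewise linear functions. Approximation theory does not rule this out. A function with $K$ linear pieces stays $\Omega(K^{-2})$ away from a given strongly convex function, but only the *route* has to be right, since its duration can be computed afterwards. Errors on different arcs may cancel, and distorting the clock at an intermediate node changes the TTFs without changing any route. We call any piecewise linear replacement a *surrogate*, and ask how much time the best surrogate must lose.

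The closest earlier work is the following.

- *Approximation of TTFs.* Imai and Iri [6] minimize the number of pieces within a prescribed tolerance, and Batz et al. [1] use such approximations in contraction hierarchies. Foschini, Hershberger and Suri [5] show that piecewise linear TTFs on $n$ nodes can produce arrival functions with $n^{\Theta(\log n)}$ breakpoints. These results concern the representation of given functions. In our question the functions may be chosen.
- *Shortest-path-preserving reweighting.* Bernstein, Bodwin and Wein [2] ask whether static weights can be simplified while keeping shortest paths exactly or approximately. They prove exponential lower bounds on the aspect ratio by repeated doubling. Our notion of loss is the time-dependent form of their stretch. Wang and Wein [10] show that integer weights may have to be exponential on three-layer graphs with three middle nodes, and Lin [8] obtains the tight bound $2^{\Theta(n^2)}$ for acyclic graphs. Our construction shares the doubling, the three-layer shape and the pairing of route comparisons with these works. Their instances are static, so one linear piece per arc represents them exactly.
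- *Compositions of affine maps.* The commutator of two increasing affine maps is a translation. This classical fact underlies ordering rules for linear processing times, see [7], and commutators are central to the theory of piecewise linear homeomorphisms [4]. It is also the source of our obstruction.

We know of no earlier lower bound on the number of pieces of a freely chosen surrogate. Our results concern continuous FIFO surrogates on the same graph whose values are at most a fixed multiple of the flight duration. As in [2], ties count against the surrogate.

- In the *approximate* case, every surrogate with $K$ pieces per arc can be forced to lose $\Omega(K^{-2}\log^{-7}K)$ on some query, on a network with only $O(\log K)$ arcs. Interpolation loses $O(K^{-2})$, so its exponent cannot be improved.
- In the *exact* case, where no loss is allowed, $2^{\Omega(m)}$ pieces can be necessary on $m$ arcs.

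Both bounds hold in the wind model of [3], with a single forecast interval and arbitrarily weak wind, prescribed separately on each arc.

Section 2 defines the problem and analyzes interpolation. Section 3 constructs a system of route comparisons that wind satisfies and that small surrogates cannot satisfy. Section 4 derives the lower bounds.

## 2 The Surrogate Problem

An *instance* consists of a directed graph whose arcs are great-circle segments, a wind forecast for each arc, a list of origin-destination (OD) pairs, and a compact interval $I$ of departure times. A *query* is a listed pair together with some $\tau\in I$.

An aircraft that enters arc $a$ at time $\tau$ leaves it at time $\tau+T(a,\tau)$. The FIFO property says that this *arrival map* is nondecreasing, and we assume it throughout. We write $T(P,\tau)$ for the duration of a route $P$, $\mathrm{OPT}$ for the optimal duration of a query, and $H$ for the largest value of $\mathrm{OPT}$.

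### 2.1 Wind-Dependent Travel Time Functions

We use the model of [3], with the airspeed normalized to 1. Let arc $a$ have length $d(a)$, wind speed $r_a\le 1/2$ and relative wind direction $\theta_a$. Then

$$T(a,\tau)=\frac{d(a)}{\sqrt{1-r_a(\tau)^2\sin^2\theta_a(\tau)}+r_a(\tau)\cos\theta_a(\tau)}.\tag{1}$$

Speed and direction are given at forecast times a distance $L$ apart and are interpolated linearly. The direction changes by at most $2\pi$ per interval. Outside the forecast horizon, all TTFs are continued as constants. For a pure tailwind, (1) equals $d(a)/(1+r_a(\tau))$.

### 2.2 Surrogates and Interpolation

A *$K$-surrogate* assigns to each arc a nonnegative, continuous FIFO function $\tilde T(a,\cdot)$ with at most $K$ linear pieces per forecast interval. Its breakpoints and values may depend on the whole instance. Its *loss* is the supremum of

$$T(P,\tau)/\mathrm{OPT}-1$$

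over all queries and all routes $P$ that are fastest for the query under $\tilde T$. The surrogate is *$\Gamma$-bounded* if $\tilde T\le\Gamma H$ everywhere.

The following standard estimate is our benchmark.

▶ **Lemma 1.** *Interpolation with step $L/K$ is a $K$-surrogate of loss $O(K^{-2})$. The constant depends only on an upper bound for $H/L$.*

**Proof.** Interpolation preserves FIFO. By (1), there is an absolute constant $C$ with $|T'|\le Cd(a)/L$ and $|T''|\le Cd(a)/L^2$ inside each forecast interval. Hence $|\tilde T-T|\le Cd(a)/K^2$.

An error $e$ in the entry time of $a$ thus becomes an error of at most $(1+Cd(a)/L)e+Cd(a)/K^2$ in the exit time. On a route of length $\ell$, the total error is at most $C\ell\exp(C\ell/L)/K^2$.

Both $T$ and $\tilde T$ lie in $[2d(a)/3,\,2d(a)]$. So a route that is fastest under either of them has length at most $4.5\,\mathrm{OPT}$. Adding the errors of the two fastest routes proves the claim. ◀

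The lower bounds will hold on very restricted instances. For $0<\varepsilon\le1/2$, call an instance *$\varepsilon$-mild* if it has the following properties.

1. The only forecast interval is $[-1,1]$, the departure window is $I=[-1/8,1/8]$, and $H\le 1/2$.
2. Each arc is calm or has a linearly increasing pure tailwind of speed at most $\varepsilon$.
3. Each listed pair has exactly two routes. Both have at most ten arcs and are at most $1+\varepsilon$ times as long as the great circle distance.
4. For each listed pair, the same route is strictly faster for all $\tau\in I$.

## 3 Route Comparisons That Resist Linearization

Juxtaposition denotes composition, so $XY=X\circ Y$.

The idea is as follows. Let $S$ be a time shift by a small amount $\eta$, and let $G$ be the arrival map of an arc with wind. The commutator $S^{-1}G^{-1}SG$ is not a translation, and route comparisons with margins of order $\eta^2$ can detect this. A surrogate could imitate the effect by giving $S$ different slopes at the times $x$ and $G(x)$. To prevent this, we add a binary *ruler* of shifts that nearly commute with $S$ and lead back from $G(x)$ to the vicinity of $x$. The surrogate then needs almost $1/\eta$ breakpoints.

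### 3.1 From Inequalities to Airway Networks

Call a map *$\lambda$-elementary* if it has the form

$$X(\tau)=\tau+e+\frac{d}{1+b\tau},\qquad |e|\le\lambda,\quad 0\le b,d\le\lambda.\tag{2}$$

For small $\lambda$ we have $0<X'\le1$ on $[-1,1]$. Given a finite family $\mathcal X$ of such maps, called *letters*, a *word* is a composition of at most three letters. The empty word is $\mathrm{id}$. If each letter $X$ is replaced by a map $\tilde X$, a word $U$ becomes a map $\tilde U$. Put $J=[-1/16,1/16]$.

▶ **Lemma 2.** *Fix $\Gamma\ge1$ and $\varepsilon\in(0,1/2]$, let $\lambda$ be sufficiently small, and let $0<\delta\le\lambda$. Let $\mathcal X$ be a finite family of $\lambda$-elementary maps, and let $\mathcal R$ be a nonempty set of pairs $(U,V)$ of words with $U+\delta\le V$ on $[-1/8,1/8]$.*

*Then there is an $\varepsilon$-mild instance with $O(|\mathcal X|+|\mathcal R|)$ arcs such that every $\Gamma$-bounded $K$-surrogate of loss less than $\delta/40$ yields increasing piecewise linear bijections $\tilde X:\mathbb R\to\mathbb R$, for $X\in\mathcal X$, with the following properties.*

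- *Each $\tilde X$ has at most $18K$ breakpoints and moves points by at most $1/1000$.*
- *$\tilde U<\tilde V$ on $J$ for all $(U,V)\in\mathcal R$.*

**Proof.** Put $\Lambda=\sqrt\lambda$ and $\gamma=\delta/40$. Take three discs of radius $\lambda$ whose centers follow each other on a great circle at distance $\Lambda-10\lambda$. The first will contain the origins, the second three *junctions* $v_0,v_1,v_2$, and the third the destinations.

*Links.* Let $A=X_s\cdots X_1$ with $s\le3$, where the factors have the form (2), but with $|e_l|\le2\lambda$ allowed. Let $\alpha\in\{0,\Lambda\}$. We construct a path between given points of consecutive discs that, entered at time $\alpha+x$ with $|x|\le1/4$, is left at time $\alpha+\Lambda+A(x)$. We call it a *link for $A$*.

Put $\alpha_l=\alpha-e_1-\dots-e_{l-1}$ and $\kappa_l=1-b_l(1+\alpha_l)\ge1/2$. Give the $l$-th arc the TTF

$$\frac{d_l}{1+b_l(\tau-\alpha_l)}=\frac{d_l/\kappa_l}{1+(b_l/\kappa_l)(\tau+1)},$$

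omitting it if $d_l=0$. This is a FIFO arc of length at most $2\lambda$ whose tailwind grows from $0$ to at most $4\lambda$. By induction, it is left at time $\alpha_{l+1}+X_l\cdots X_1(x)$.

Lay these arcs along the great circle towards the endpoint. The remaining distance is at most $\Lambda-8\lambda$. We can therefore finish with two calm arcs of equal length and total length $\Lambda+\sum_l e_l\ge\Lambda-6\lambda$. The link has the required exit time, at most five arcs, and length at most $\Lambda+12\lambda$. Different links share no interior nodes.

*Origins and destinations.* An origin of type $(W_1,W_2)$ has links to $v_0,v_1,v_2$ for the maps $W_0=\mathrm{id}$, $W_1$, $W_2$, with $\alpha=0$. A destination of type $(i,j,A)$ has a link for $A$ from $v_i$ and a link for $\mathrm{id}$ from $v_j$, with $\alpha=\Lambda$. We create one origin or destination for each type used below.

An origin and a destination are joined by exactly two routes. They arrive at the times

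$$2\Lambda+AW_i(\tau)\quad\text{and}\quad 2\Lambda+W_j(\tau).$$

We list the pair if these times differ by at least $\gamma$ throughout $I$. For small $\lambda$, the instance is $\varepsilon$-mild, $H\le3\Lambda$, and $9\Gamma H\le1/1000$.

*What a surrogate must satisfy.* Suppose its loss is less than $\gamma$. Since $H\le1$, it strictly prefers the faster route on every query. By compactness of $I$, this remains true after multiplying $\tilde T$ by a constant slightly below 1. We may thus assume that all its arrival maps are increasing bijections of $\mathbb R$.

For a destination of type $(i,j,A)$, let $F_i,F_j$ be the surrogate arrival maps of its two links, and put $\Phi=F_j^{-1}F_i$. For an origin and a departure time, let $x_0,x_1,x_2$ be the surrogate arrival times at the junctions. Then

$$\begin{aligned}AW_i+\gamma\le W_j\text{ on }I&\implies\Phi(x_i)<x_j,\\ AW_i-\gamma\ge W_j\text{ on }I&\implies\Phi(x_i)>x_j.\end{aligned}\tag{3}$$

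For every origin, $x_0$ takes all values in $I'=[-1/10,1/10]$ as the departure time runs through $I$.

Write $\varphi_A$, $\psi_A$ and $\chi_A$ for the map $\Phi$ of the types $(0,1,A)$, $(0,2,A)$ and $(1,2,A)$, respectively. Define

$$\tilde X=\chi_{\mathrm{id}}^{-1}\chi_X .$$

This is a composition of at most nine arrival maps of arcs or their inverses. Each has at most $K+1$ breakpoints and moves points by at most $\Gamma H$. This proves the first property.

*Appending a letter.* Given $A$ and a letter $X$, put $B=XA$. Since $X'\le1$, we have $X(A+\gamma)\le B+\gamma$. For an origin of type $(A+\gamma,B+2\gamma)$, (3) gives

$$\varphi_A(x_0)<x_1,\qquad \chi_X(x_1)<x_2<\psi_{B+3\gamma}(x_0).$$

For an origin of type $(B+5\gamma,B+4\gamma)$, it gives

$$\psi_{B+3\gamma}(x_0)<x_2<\chi_{\mathrm{id}}(x_1),\qquad x_1<\varphi_{B+6\gamma}(x_0).$$

Hence $\chi_X\varphi_A<\psi_{B+3\gamma}<\chi_{\mathrm{id}}\varphi_{B+6\gamma}$ on $I'$. The same construction with $-\gamma$ reverses all inequalities. A constant number of origins and destinations therefore enforces

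$$\varphi_{XA-6\gamma}<\tilde X\varphi_A<\varphi_{XA+6\gamma}\quad\text{on }I'.\tag{4}$$

*Enforcing a pair $(U,V)$.* Start with $A=\mathrm{id}$ and apply (4) once per letter. We obtain maps $U^*\le U+18\gamma$ and $V^*\ge V-18\gamma\ge U+22\gamma$ such that $\tilde U\varphi_{\mathrm{id}}\le\varphi_{U^*}$ and $\varphi_{V^*}\le\tilde V\varphi_{\mathrm{id}}$ on $I'$. An origin of type $(U+20\gamma,\mathrm{id})$ enforces $\varphi_{U^*}<\varphi_{V^*}$ on $I'$. Since $\varphi_{\mathrm{id}}(I')\supseteq J$, we get $\tilde U<\tilde V$ on $J$.

Every map used has at most three factors, whose constants $e$ were changed by at most $20\gamma\le\lambda$. So all required links exist. ◀

### 3.2 A System That Wind Satisfies

Let $Z$ be a large constant and $k$ a large integer. Put

$$M=2^k,\quad \eta=\frac4{ZM},\quad Z_1=Z,\quad Z_2=3Z,\quad \zeta_i=\frac{\eta^2}{Z_i^3},\quad \delta=\frac{\zeta_2}{40k}.$$

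The *calm letters* are the following translations, for $|m|\le2k$ and $0\le j<k$:

$$S_m=\mathrm{id}+\eta+m\delta,\qquad R_j=\mathrm{id}+2^j\eta-(2^j-1)\delta,\qquad Q_j=\mathrm{id}+2^j\eta+(2^j-1)\delta.$$

We treat $S_0=R_0=Q_0$ as a single letter $S$.

For $i\in\{1,2\}$, write $z=\tau+Z_i$ and define

$$p_i(\tau)=\frac1{2(z-1)},\qquad q_i(\tau)=\frac1{2(z+1)},\qquad \sigma_1=1,\quad\sigma_2=-1.$$

For a function $g$, put $\mathcal Lg=-g/Z-(1-\tau/Z)g'$. The *wind letters* are

$$G_i(\tau)=\tau+\frac1z,\qquad N_i=\mathrm{id}+\eta q_i,\qquad P_i^\pm=\mathrm{id}+\eta p_i-\zeta_i\pm\frac{\zeta_i}{10},$$

$$E(\tau)=\tau+\eta-\frac1Z+\frac{1/Z}{1+\eta\tau},\qquad E_i=E+\eta^2(\mathcal Lq_i)(0)+\frac{\sigma_i\zeta_i}2 .$$

The system $\mathcal R_k$ consists of the following pairs, written $U\prec V$. The first group makes the $R_j$ a ruler. For all indices for which the letters exist,

$$\mathrm{id}\prec Q_j\prec SR_j,\qquad R_{j+1}\prec R_jR_j,\qquad Q_jQ_j\prec Q_{j+1}.\tag{5}$$

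The second group makes the ruler nearly commute with $S$. For $0\le l<2k$, $j=l\bmod k$ and $m\in\{l,-l-1\}$,

$$S_m\prec S_{m+1},\qquad S_mR_j\prec R_jS_{m+1},\qquad R_jS_m\prec S_{m+1}R_j.\tag{6}$$

The third group bounds the wind letters roughly. For $i=1,2$,

$$\begin{gathered}\mathrm{id}\prec G_i\prec R_{k-1},\qquad SG_i\prec G_iSS,\qquad G_iS\prec SSG_i,\\ \mathrm{id}\prec N_i\prec P_i^-,\qquad P_i^+\prec SS,\qquad \mathrm{id}\prec E\prec SS.\end{gathered}\tag{7}$$

The fourth group encloses the commutator of $S$ and $G_i$:

$$G_iSP_i^-\prec S_{-2k}G_iN_i,\qquad S_{2k}G_iN_i\prec G_iSP_i^+.\tag{8}$$

The last group says that $E$ expands the first commutator and contracts the second:

$$EN_1\prec N_1E_1,\quad P_1^+E_1\prec EP_1^-,\qquad N_2E_2\prec EN_2,\quad EP_2^+\prec P_2^-E_2.\tag{9}$$

There are $O(k)$ letters and $O(k)$ pairs.

▶ **Lemma 3.** *If $Z$ is sufficiently large and $k$ is sufficiently large in terms of $Z$, then all letters are $(4/Z)$-elementary, and $U+\delta\le V$ on $[-1/8,1/8]$ for every $(U,V)\in\mathcal R_k$.*

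**Proof.** The first claim can be read off the definitions. Below, $O(\cdot)$ hides absolute constants. We write $o(1)$ for $O(1/Z+Z^3\eta)$, which we can make as small as we wish. Note that $\delta\le\zeta_i/40$.

The pairs (5) and (6) compare translations, and they hold because $2M\delta\le\eta$. For (7), note that $G_i$ moves points by $(1+o(1))/Z_i$ and $R_{k-1}$ moves them by $(2+o(1))/Z$. Moreover, $G_i'=1+o(1)$, $E-\mathrm{id}=(1+o(1))\eta$, and $p_i-q_i=1/(z^2-1)$. So every margin in (7) is at least $(1-o(1))\eta/Z_2^2>\delta$.

For (8), we have $G_i'=1-z^{-2}$, and therefore the exact identity

$$G_i'\cdot(1+p_i-q_i)=1.$$

Put $P_i=\mathrm{id}+\eta p_i$. By this identity, the first-order terms cancel in

$$\begin{aligned}(G_iSP_i-SG_iN_i)(\tau)&=G_i\big(\tau+\eta(1+p_i)\big)-G_i(\tau+\eta q_i)-\eta\\&=\eta^2z^{-3}\big((1+p_i)^2-q_i^2\big)+O(\eta^3)=(1+o(1))\zeta_i.\end{aligned}$$

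Thus $G_iSP_i^\pm-SG_iN_i=(\pm\frac1{10}+o(1))\zeta_i$. Since $S_{\pm2k}=S\pm\zeta_2/20$, both margins in (8) are at least $(\frac1{20}-o(1))\zeta_i\ge\delta$.

For (9), write $E=\mathrm{id}+\eta f$, where $f=1-\tau/Z+O(\eta)$ and $f'=-1/Z+O(\eta)$. For $X=\mathrm{id}+\eta g$ with $g\in\{p_i,q_i\}$, Taylor's formula gives

$$EX-XE=\eta^2(f'g-g'f)+O(\eta^3)=\eta^2\mathcal Lg+O(\eta^3).$$

Furthermore,

$$(\mathcal Lq_i)'=-\frac{1-\tau/Z}{(z+1)^3}=-\frac{1+o(1)}{Z_i^3},\qquad \mathcal Lp_i-\mathcal Lq_i=\frac{2-Z_i/Z+o(1)}{Z_i^3}=\frac{\sigma_i+o(1)}{Z_i^3}.$$

Adding a constant of size $O(\eta^2)$ to $E$ or $X$ changes $EX$ and $XE$ by that constant, up to $O(\eta^3)$. Hence

$$\begin{aligned}EN_i-N_iE_i&=\big(-\tau-\tfrac{\sigma_i}2+o(1)\big)\zeta_i,\\ EP_i^\mp-P_i^\pm E_i&=\big(-\tau+\tfrac{\sigma_i}2\mp\tfrac15+o(1)\big)\zeta_i.\end{aligned}$$

As $|\tau|\le1/8$, all four margins in (9) are at least $(\frac7{40}-o(1))\zeta_i\ge\delta$. ◀

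### 3.3 Piecewise Linear Solutions Need Many Breakpoints

From now on we use only the inequalities, and not the formulas for the letters.

▶ **Lemma 4.** *There is an absolute constant $c_0>0$ such that the following holds for $k\ge12$. Suppose that each letter is replaced by an increasing piecewise linear bijection of $\mathbb R$ that has at most $18K$ breakpoints and moves points by at most $1/1000$. If $\tilde U<\tilde V$ on $J$ for all $(U,V)\in\mathcal R_k$, then $K\ge c_02^k/k^3$.*

**Proof.** We drop the tildes. Assume that $K<c_0M/k^3$, with $c_0$ to be fixed in Step 2.

*Step 1: the ruler.* We first show that $S^{2^j}(x)\le Q_j(x)$ whenever $x,Q_j(x)\in J$. This is trivial for $j=0$. If $x,Q_{j+1}(x)\in J$, then (5) gives

$$x<Q_j(x)<Q_jQ_j(x)<Q_{j+1}(x),$$

and we apply the induction hypothesis at $x$ and at $Q_j(x)$.

Similarly, $R_j(x)\le S^{2^j}(x)$ whenever $x,S^{2^j}(x)\in J$. Here the induction step is

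$$R_{j+1}(x)<R_jR_j(x)\le R_jS^{2^j}(x)\le S^{2^{j+1}}(x).$$

For $|x|\le1/20$ both statements apply. Together with $Q_j<SR_j$, they give

$$S^{2^j-1}(x)<R_j(x)\le S^{2^j}(x)\le x+\tfrac1{1000}\qquad(0\le j<k).\tag{10}$$

The points $y_n=S^n(0)$, $n\in\mathbb Z$, increase with $n$. Six applications of (10) with $j=k-1$, starting at $0$ and at $-6/1000$, show that $|y_n|\le6/1000$ for $|n|\le3M$.

On the union of the intervals $[y_n,y_{n+1}]$, define an increasing coordinate $\nu$ by mapping $[y_0,y_1]$ linearly onto $[0,1]$ and requiring $\nu(Sx)=\nu(x)+1$. On the range $|\nu|\le3M$, (7) and (10) imply the following.

- (a) The map $R_j^{\pm1}$ changes $\nu$ by $\pm t$, where $t\in(2^j-1,2^j]$ may depend on the point.
- (b) The map $G_i$ increases $\nu$ by at most $M/2$. The numbers $g_i(n)=\nu(G_iy_n)$ satisfy $g_i(n)>n$, $g_i(n+1)<g_i(n)+2$ and $g_i(n+2)>g_i(n)+1$.

All trajectories and neighborhoods below stay in this range, since $103k\le M$. So all inequalities of the system are applied inside $J$.

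*Step 2: a round trip that avoids breakpoints.* Let $\mathcal B$ be the set of $\nu$-coordinates of the breakpoints of all letters in the range. Then $|\mathcal B|=O(kK)$. Call a point *clean* if its coordinate is more than $100k$ away from $\mathcal B$.

We return from $G_iy_n$ to the vicinity of $y_n$ through a freely chosen intermediate point, as in Valiant's two-phase routing [9]. For integers $0\le n<M$ and $0\le h<M/2$, and for $i\in\{1,2\}$, put

$$h'=h+\lfloor g_i(n)\rfloor-n\in\{0,\dots,M-1\}.$$

With $h_j$ and $h_j'$ the binary digits of $h$ and $h'$, define

$$w_j=R_j^{-h_j'},\quad w_{k+j}=R_j^{h_j}\quad(0\le j<k),\qquad W_i=w_0w_1\cdots w_{2k-1},\qquad Y_i=W_iG_i.$$

The *trajectory* of $Y_i$ consists of $y_n$, $G_iy_n$, and the $2k$ successive images under $w_{2k-1},\dots,w_0$. By (a), its coordinates are as follows.

- At $G_iy_n$ and during the next $k$ steps, the coordinate is within $k$ of $g_i(n)$ plus a partial sum of the binary expansion of $h$.
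- During the last $k$ steps, it is within $2k+1$ of $n$ plus a partial sum of the binary expansion of $h'$. At the end this sum is empty, so $|\nu(Y_iy_n)-n|\le2k+1$.

Fix $i$ and a position in the trajectory. We count the pairs $(n,h)$ for which the point at this position is not clean.

In the first case, fix $h$. By (b), a unit interval contains at most two of the numbers $g_i(n)$, so $O(k|\mathcal B|)$ values of $n$ are excluded. In the second case, the map $(n,h)\mapsto(n,h')$ is injective, and each fixed $h'$ excludes $O(k|\mathcal B|)$ values of $n$. The same bound holds for the initial point $y_n$.

Summing over the $O(k)$ positions and over $i$, we exclude $O(k^3KM)$ of the $M^2/2$ pairs. If $c_0$ is small enough, some pair $(n,h)$ makes both trajectories entirely clean. We fix such a pair.

Write $J_\rho=\{x:|\nu(x)-n|\le\rho\}$. All letters are affine on $J_{100k}$. By (b) and (a), the successive images of $J_{20}$ stay within $\nu$-distance $40+2k$ of the corresponding trajectory points. Hence each factor of $Y_i$ is affine on the image to which it is applied. For a factor $R_j^{-1}$, this is because $R_j$ is affine on the next image. We conclude that

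$$Y_i\text{ is affine on }J_{20},\qquad Y_i(J_{20})\subseteq J_{100k}.\tag{11}$$

*Step 3: two translations.* Fix $i$, and put $A_l=w_0\cdots w_{l-1}$. We claim that

$$S_{-l}\le A_l^{-1}SA_l\le S_l\quad\text{on }w_l\cdots w_{2k-1}G_i(J_{20})\qquad(0\le l\le2k).$$

This is trivial for $l=0$. The map $w_l$ is one of $\mathrm{id}$, $R_j$, $R_j^{-1}$, with $j=l\bmod k$. In each case, (6) applied at $x$ or at $w_l(x)$ gives

$$S_{-l-1}(x)<w_l^{-1}S_{-l}w_l(x),\qquad w_l^{-1}S_lw_l(x)<S_{l+1}(x).$$

This proves the induction step.

Now let $x\in J_{20}$. The case $l=2k$, together with (8) at $N_i^{-1}x$, yields

$$G_iSP_i^-N_i^{-1}(x)<W_i^{-1}SW_iG_i(x)<G_iSP_i^+N_i^{-1}(x).$$

The commutator $C_i=S^{-1}Y_i^{-1}SY_i$ therefore satisfies

$$P_i^-N_i^{-1}<C_i<P_i^+N_i^{-1}\quad\text{on }J_{20}.\tag{12}$$

By (7), it follows that $\mathrm{id}<C_i<SS$ on $J_{20}$.

For $x\in J_{10}$, the points $x$, $C_ix$ and $SC_ix$ thus lie in $J_{20}$. By (11), both occurrences of $Y_i$ in the identity

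$$Y_iSC_i(x)=SY_i(x)$$

are given by one affine map, and so are both occurrences of $S$. Comparing slopes shows that $C_i$ has slope 1. Hence there are constants $u_1,u_2>0$ with $C_i(x)=x+u_i$ on $J_{10}$.

*Step 4: the contradiction.* Put $y=y_n$, and let $\beta$ be the slope of $E$ on $J_{100k}$. By (7), $Ey\in J_{10}$, so

$$EC_i(y)-C_iE(y)=(\beta-1)u_i.$$

Let $x=N_1^{-1}y$. The first pair in (9) gives $N_1^{-1}Ey<E_1x$. Using (12) and the second pair, we get

$$C_1Ey<P_1^+N_1^{-1}Ey<P_1^+E_1x<EP_1^-x<EC_1y.$$

Thus $\beta>1$. With $x=N_2^{-1}y$, the other two pairs give

$$C_2Ey>P_2^-N_2^{-1}Ey>P_2^-E_2x>EP_2^+x>EC_2y.$$

Thus $\beta<1$, a contradiction. ◀

## 4 Lower Bounds for Surrogates

We now combine the three lemmas of Section 3.

▶ **Theorem 5.** *For every $\Gamma\ge1$ and $\varepsilon\in(0,1/2]$ there is a constant $c>0$ such that, for all sufficiently large $k$, some $\varepsilon$-mild instance with $O(k)$ arcs has the following property. Every $\Gamma$-bounded $K$-surrogate with $K<c_02^k/k^3$ has loss at least $c/(k4^k)$.*

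**Proof.** Fix $Z$ so large that Lemma 3 applies and that $\lambda=4/Z$ is small enough for Lemma 2. For large $k$, apply Lemma 2 to $\mathcal R_k$. A $\Gamma$-bounded $K$-surrogate of loss less than $\delta/40$ yields maps that satisfy the hypotheses of Lemma 4, and so $K\ge c_02^k/k^3$. Finally, $\delta/40=c/(k4^k)$ for a constant $c$ that depends only on $Z$. ◀

Our main result follows.

▶ **Corollary 6.** *Fix $\Gamma\ge1$ and $\varepsilon\in(0,1/2]$. With constants depending only on these parameters, the following hold.*

1. *For every $K\ge2$, there is an $\varepsilon$-mild instance with $O(\log K)$ arcs on which every $\Gamma$-bounded $K$-surrogate has loss $\Omega(K^{-2}\log^{-7}K)$. Interpolation has loss $O(K^{-2})$ on every $\varepsilon$-mild instance.*
2. *For every sufficiently large $m$, there is an $\varepsilon$-mild instance with at most $m$ arcs on which every $\Gamma$-bounded surrogate of loss zero has $2^{\Omega(m)}$ pieces on some arc.*

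**Proof.** For the first claim, take the smallest $k$ admissible in Theorem 5 with $K<c_02^k/k^3$. Then $k=O(\log K)$ and $2^k=O(K\log^3K)$, so $k4^k=O(K^2\log^7K)$. The upper bound is Lemma 1. For the second claim, take $k=\Theta(m)$ such that the instance has at most $m$ arcs. ◀

The threshold in Theorem 5 is nearly exact for its own instances. Every wrong route loses at least $\delta/40$. By Lemma 1, interpolation therefore has loss zero with $O(\sqrt k\,2^k)$ pieces per arc, while $\Omega(2^k/k^3)$ are necessary for any $\Gamma$-bounded surrogate.

Boundedness is a weak requirement. No arc of our instances takes longer than $H$. Interpolation is thus 1-bounded, and every surrogate with $\tilde T\le\Gamma T$ is $\Gamma$-bounded.

Some such requirement is needed on these instances, because a surrogate with an unlimited time axis could store the origin in the clock. It would assign duration $3i$ to each link leaving the $i$-th origin. Each link into a destination would then read $i$ from its entry time and charge 0 or 1, according to whether it lies on the faster route.

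## 5 Conclusion

Replacing exact wind-dependent TTFs by piecewise linear ones has a worst-case cost that tuning cannot remove. Among bounded, continuous FIFO surrogates on the same graph, plain interpolation is optimal up to a polylogarithmic factor, and exact routing can require exponentially many pieces. The bound applies to any solver that returns a fastest route of the surrogate without a guarantee on ties, whether it uses A\* or contraction hierarchies.

The result does not cover methods that enlarge the graph or consult the exact TTFs during a query, for example by using piecewise linear functions only as bounds. These remain candidates for the combination proposed in [3].

Our instances prescribe the wind arc by arc and contain some very short arcs, and the loss is measured on the worst query. We therefore do not claim that they explain the outliers observed on real data. It remains open whether the bound holds for spatially smooth wind fields or on average over departure times, whether the logarithmic factor can be removed, and whether surrogates of degree $p$ must lose $K^{-(p+1)-o(1)}$ on equally small networks.
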